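# Testing the Rank of a Distributional Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to decide whether a joint distribution has rank at most $r$, or is $\varepsilon$-far in $\ell_1$ from every array of that rank. The case $r=1$ is independence testing. For higher ranks, we embed the distribution with a kernel learned from the data and test the unfoldings of the embedding. For an $n_1\times n_2$ table with $n_1\ge n_2$, this gives a polynomial-time test that uses
$$\tilde O\left(\frac{r\sqrt{n_1n_2}}{\varepsilon^2}+\frac{r^{2/3}n_1^{2/3}n_2^{1/3}}{\varepsilon^{4/3}}\right)$$
samples. A lower bound matches this in all four parameters, up to logarithmic factors, once $1/\varepsilon$ and $n_2/r$ exceed polylogarithmic thresholds. For tensors of any fixed order, including distribution-valued matrices, testing a fixed Tucker rank costs the same as testing independence, again up to logarithmic factors. Testing for a mixture of three product distributions is polynomially harder than testing for rank three.

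## 1 Introduction

Low rank is a basic structural assumption for distributions on large product spaces. It holds for topic models, hidden Markov models and latent class models, and it greatly reduces the cost of estimation (Huang et al., 2018; Jain and Orlitsky, 2020; Tang et al., 2026). Wang and Wong (2026) extend it to matrices whose entries are distributions. These guarantees take the rank as given. This paper studies the cost of checking it.

Suppose, for example, that each record consists of a user and a product that the user bought. The joint distribution has rank at most $r$ when the users' purchase distributions span at most $r$ dimensions. Estimating the table requires data on most users. One would like to check the hypothesis much earlier, while most users have not yet appeared.

The closest work concerns rank one. Batu et al. (2001) introduced independence testing on large alphabets. Levi, Ron and Rubinfeld (2013) placed it in a general program of testing collections of distributions, and Diakonikolas and Kane (2016) determined its sample complexity in every dimension. Much less is known for $r\ge2$. Huang et al. (2018) show that distinguishing rank one from rank two in an $n\times n$ table takes $\Omega(n)$ samples. Kasahara and Shimotsu (2014) and Kwon and Mbakop (2021) use rank to infer the number of mixture components, but do not study minimax $\ell_1$ testing on growing alphabets. Any test that first learns the table needs $\Omega(n_1)$ samples. We know of no earlier test for $r\ge2$ that uses fewer, and of no lower bound that grows with $r$.

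We supply both. Like Wang and Wong (2026), we embed the distributions in a Hilbert space, read the rank from the unfoldings, and pool information over entries that are individually too sparse to estimate. A fixed kernel gives poor control of $\ell_1$ distance. We therefore learn a kernel one mode at a time from collision counts, so that the embedded unfolding is a contraction. For the lower bound, we hide many weak rank-one components and change their strengths one at a time by moment matching.

Several other ingredients are borrowed. Data-dependent weights extend the flattening of Diakonikolas and Kane (2016), and the use of heavy rows as camouflage follows their lower bound and that of Levi et al. (2013). Unbiased Gram estimates for unbalanced matrices appear in Florescu and Perkins (2016) and Montanari and Sun (2018). Our moment matching is of the kind used for support size (Wu and Yang, 2019). The separation from mixtures builds on the classical gap between rank and nonnegative rank (Cohen and Rothblum, 1993).

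## 2 Problem Setup

Let $P$ be an unknown distribution on $[n_1]\times\dots\times[n_q]$, where $q\ge2$ is fixed and $n_1\ge\dots\ge n_q\ge2$. Put $D=\prod_a n_a$. The unfolding $\mathcal U_aB$ of a real array $B$ is the $n_a\times(D/n_a)$ matrix whose rows are indexed by mode $a$. For $1\le r\le n_1$, let $\mathcal T_r$ be the set of real arrays all of whose unfoldings have rank at most $r$. Define
$$d_r(P)=\min_{B\in\mathcal T_r}\|P-B\|_1,$$
where $\|\cdot\|_1$ is the entrywise norm.

Fix $\varepsilon\in(0,1]$. A test receives i.i.d. samples from $P$. It must accept if $P\in\mathcal T_r$ and reject if $d_r(P)>\varepsilon$, in each case with probability at least $2/3$. The least number of samples for which a test exists is $N^*(r,\varepsilon)$. Our benchmark is the rate of independence testing,
$$I(\varepsilon)=\frac{\sqrt D}{\varepsilon^2}+\frac{(n_1D)^{1/3}}{\varepsilon^{4/3}}.$$

A matrix of distributions on a finite set is a case of $q=3$: draw a uniform entry, and then a sample from that entry. For any strictly positive definite kernel, the unfolding ranks of $P$ equal the multilinear rank defined by Wang and Wong (2026).

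## 3 Low Rank Modeling

The unfoldings can be examined separately, even though the distance is not Euclidean.

**Lemma 3.1.** *If every $\mathcal U_aP$ is within $\delta$ in $\ell_1$ of a matrix of rank at most $r$, then $d_r(P)\le2qr^q\delta$.*

For this section and the next, let $P$ be a probability matrix with $m$ columns and row sums $p_i$. Positive weights $u,v$ define the kernel
$$K\big((i,j),(i',j')\big)=\mathbf 1\{i=i',\,j=j'\}/(u_iv_j).$$
In the natural orthonormal basis, the kernel mean embedding of $P$ is the matrix
$$\mu_{ij}=P_{ij}/\sqrt{u_iv_j}.$$
It has the same rank as $P$. If $\Pi$ is an orthogonal projection of rank at most $r$, then $B_{ij}=\sqrt{u_iv_j}\,(\mu\Pi)_{ij}$ has rank at most $r$. By Cauchy–Schwarz,
$$\|P-B\|_1^2\le W\,\|\mu(\mathrm{Id}-\Pi)\|_F^2,\qquad W=\|u\|_1\|v\|_1. \tag{1}$$

Small weights make (1) stronger, while large weights reduce the variance of the empirical embedding. The following definition says how large the row weights must be, for a sample size $N$.

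**Definition 3.2.** The weights $u$ are *admissible at level $s$* if $u_i\ge1/s$ and $p_i\le u_i+1/N$ for all $i$.

The column weights will dominate the collision rates
$$c_j=\sum_i\frac{p_iP_{ij}}{u_i},\qquad\text{whose sum is}\qquad\kappa(u)=\sum_i\frac{p_i^2}{u_i}.$$

## 4 Testing

A *batch* consists of $\mathrm{Poisson}(N)$ fresh samples. Its cell counts $X_{ij}\sim\mathrm{Poisson}(NP_{ij})$ are independent.

**Column weights.** Given $u$ and two batches $X,X'$, form
$$\hat c_j=\frac1{N^2}\sum_i\frac{X_{ij}\sum_kX'_{ik}}{u_i}.$$
Let $\tilde c_j$ be the median of several independent copies, and set
$$v_j=2\tilde c_j+21/m. \tag{2}$$

**The statistic.** Four more batches give empirical embeddings $\hat\mu_1,\dots,\hat\mu_4$, with entries $X_{ij}/(N\sqrt{u_iv_j})$. Let $\hat\Pi$ project onto the top $\min(r,m)$ eigenvectors of
$$\hat G=\tfrac12\big(\hat\mu_1^\top\hat\mu_2+\hat\mu_2^\top\hat\mu_1\big).$$
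The statistic and its conditional mean given $\hat\Pi$ are
$$\hat\Delta=\operatorname{tr}\big(\hat\mu_3(\mathrm{Id}-\hat\Pi)\hat\mu_4^\top\big),\qquad\Delta=\|\mu(\mathrm{Id}-\hat\Pi)\|_F^2. \tag{3}$$
The test rejects if $W$ or $\hat\Delta$ is too large for some unfolding. Appendix B gives the row weights and the thresholds.

*Remark 4.1.* Both $\hat G$ and $\hat\Delta$ use only pairs of samples that share a row. No row distribution is estimated, which is why the number of samples can be far below the number of rows.

## 5 Theoretical Guarantees

Write $\ell=\log D$. The symbols $c,C,\lesssim,\gtrsim$ involve constants that depend only on $q$, and $\|\cdot\|$ is the operator norm. No assumption is made on marginals, coherence or singular values.

**Theorem 5.1.** *The test of Appendix B is correct and runs in time polynomial in $D$ and $1/\varepsilon$. Its number of samples is at most*
$$C\ell^4\,I(\varepsilon/\sqrt r)\quad\text{if }q=2,\qquad\qquad C\ell^4r^{3q-1}I(\varepsilon)\quad\text{if }q\ge3.$$

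**Theorem 5.2.**

*(a) Let $q=2$, $r\ge2$, $n_2\ge Cr\ell$ and $\varepsilon\le c\ell^{-7/2}$. Then $N^*(r,\varepsilon)\gtrsim\ell^{-5}I(\varepsilon/\sqrt r)$.*

*(b) Let $q\ge2$, $n_q\ge2r$ and $\varepsilon\le c/r$. Then $N^*(r,\varepsilon)\gtrsim r^{-2}I(\varepsilon)$.*

In the range of part (a), and up to logarithmic factors, testing rank $r$ at accuracy $\varepsilon$ therefore costs the same as testing independence at accuracy $\varepsilon/\sqrt r$. For an $n\times n$ table this is $\tilde\Theta(rn/\varepsilon^2)$, which is also the cost of learning (Jain and Orlitsky, 2020). For tall tables, testing is polynomially cheaper than learning. Part (b) settles every order for fixed $r$. We do not determine the logarithmic factors, nor the dependence on $r$ outside the range of part (a).

The distance $d_r$ allows signed approximants. One may instead ask to reject whenever $P$ is far from all *distributions* of rank at most $r$. The lower bounds apply to that task unchanged, and the next result transfers the upper bound for matrices.

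**Proposition 5.3.** *Let $q=2$. If $d_r(P)\le\delta$, then $P$ is within $C_r\delta^{1/(2r+3)}$ of a distribution of rank at most $r$. The constant $C_r$ depends only on $r$.*

For fixed $r$, small fixed $\varepsilon$ and $n_2\ge2r$, this stricter task thus also takes $\tilde\Theta(n_1^{2/3}n_2^{1/3})$ samples. We make no optimality claim for its dependence on $\varepsilon$.

Requiring the *factors* to be nonnegative changes the answer.

**Theorem 5.4.** *Let $n\ge C$ and $\varepsilon\le c$. On $[n]\times[4]$, distinguishing mixtures of three product distributions from distributions more than $\varepsilon$ away from all such mixtures requires $0.1\,n^{1-C\sqrt\varepsilon}$ samples. This holds even if $P$ is promised to have rank at most three.*

On the same domain and for fixed $\varepsilon$, Theorem 5.1 tests rank three with $\tilde O(n^{2/3})$ samples.

## Appendix A. Additional Information on Cited Results

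**(A1)** (Tropp, 2016.) Let $Z=\sum_iZ_i$ be a sum of independent centered $m\times m$ matrices, and let $V=\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)$. Then
$$\mathbb E\|Z\|\lesssim\sqrt{V\log2m}+\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}\log2m.$$

**(A2)** (Warren's theorem; see Alon, 1995.) A list of $M$ quadratic polynomials in $k\le M$ real variables has at most $(16eM/k)^k$ sign patterns in $\{-1,0,1\}^M$.

**(A3)** (Diakonikolas and Kane, 2016.) For $\varepsilon\le c$, distinguishing product distributions from those $\varepsilon$-far from every product distribution requires $\gtrsim I(\varepsilon)$ samples.

**(A4)** (Auerbach's lemma.) A $k$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, a $k$-dimensional subspace of $\ell_1^n$ is therefore the range of a projection of norm at most $k$.

**(A5)** (Markov's and Chebyshev's polynomial inequalities.) If $\deg f\le T$ and $|f|\le1$ on $[-1,1]$, then $|f'|\le T^2$ on $[-1,1]$. Also $|f(1+z)|\le\cosh(T\sqrt{2z})$ for $z\ge0$.

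**(A6)** (Vershynin, 2018, Theorem 4.4.5.) An $m\times J$ matrix of independent signs with $J\le m$ has norm at most $C\sqrt m$ with probability at least $0.999$.

## Appendix B. Computational Details

Let $C_0,C_1$ be large constants and $C_2=3\cdot88^{q-1}$. Put $\varepsilon_0=\varepsilon$ if $q=2$, and $\varepsilon_0=\varepsilon/(2qr^q)$ otherwise. Set
$$\zeta^2=\frac{\varepsilon_0^2}{2C_1C_2\ell^3r^{q-1}},\qquad N=\lceil I(\zeta)\rceil,\qquad\bar n=\min(n_1,N),$$
$$\eta=\frac{\sqrt{\bar nD/n_1}}N,\qquad\tau=C_1\ell^3r\eta,\qquad W_0=C_2r^{q-2}\frac{n_1}{\bar n}.$$
Each empirical distribution below uses $\lceil C_0N\ell\rceil$ fresh samples. Each median in (2) uses $\lceil C_0\ell\rceil$ copies.

For each mode $a$, do the following.

1. **Order the variables.** If $n_a^2\le D$, list the other modes in increasing order of index, followed by $a$. Otherwise $a=1$, and the list has two variables: mode 1, then the tuple of all other modes.
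2. **Initialize.** Let $s$ be the smaller of $N$ and the size of the first variable. Set $u=1/s+2\hat p$, where $\hat p$ is the empirical distribution of that variable.
3. **Add the other variables in order.** View the joint law of the earlier variables and the new one as a matrix, whose $m$ columns are indexed by the new variable. Compute $v$ by (2). Unless this variable is the last, replace $u$ by $u_iv_j+2\hat P_{ij}$, where $\hat P$ is the empirical joint law, and replace $s$ by $sm$.
4. **Test.** The final matrix is $\mathcal U_aP$ or its transpose. Reject if $W>W_0$ or $\hat\Delta>\tau$.

Accept if no mode rejects. Stop and reject if the number of samples would exceed twenty times its expectation. The computation consists of counting, matrix products and $q$ eigendecompositions.

## Appendix C. Proof

### C.1 Proof of Lemma 3.1 and Theorem 5.1

*Proof of Lemma 3.1.* Let $B_a$ be the approximant of $\mathcal U_aP$. By (A4), there is a projection $\Lambda_a$ onto its column space with $\ell_1$ operator norm at most $r$. Let $\Lambda_a$ act on mode $a$. It fixes $B_a$, so $\|P-\Lambda_aP\|_1\le(1+r)\delta$. The array $\Lambda_1\cdots\Lambda_qP$ lies in $\mathcal T_r$. By telescoping, its distance from $P$ is at most $\sum_ar^{a-1}(1+r)\delta\le2qr^q\delta$. ∎

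*Proof of Theorem 5.1.* The test uses $O(\ell N)$ samples. This gives the stated bounds, because $I(t\varepsilon)\le t^{-2}I(\varepsilon)$ for $t\le1$.

**Parameters.** Every variable except the first has size at most $\sqrt D\le N$. Hence $m\le N$ and $sm\le D\le N^2$ at each pass through step 3. At the last pass, $sm=\bar nD/n_1$. We also have $m\le s$ there:

- If $a\ge2$, then $m=n_a\le\bar n\le s$.
- If $a=1$ and $n_1^2\le D$, then $m=n_1\le D/n_1=s$.
- Otherwise $m=D/n_1\le\bar n=s$.

The two terms of $I(\zeta)$ give $N\sqrt{\bar n}\ge\sqrt{n_1D}/\zeta^2$ in the cases $\bar n=n_1$ and $\bar n=N$ respectively. Consequently
$$2\tau W_0\le\varepsilon_0^2. \tag{4}$$

**Weights.** A cell of probability at least $1/N$ has empirical frequency at least half its probability, except with probability $e^{-C_0\ell/8}$. Combine this with Lemma C.1 and a union bound. With probability at least $0.95$, all row weights are admissible at their levels and all column weights satisfy (6). Condition on such weights.

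**Acceptance.** Let $P\in\mathcal T_r$. The initial weights satisfy $p\le u$, so $\kappa(u)\le1$. They also satisfy $\|u\|_1\le3n_1/\bar n$.

When a mode $b$ is added before the last pass, each row of the current matrix is a sum of columns of $\mathcal U_bP$. The matrix thus has rank at most $r$. Since $\|\mu\|\le1$, the next row weights have $\kappa\le\|\mu\|_F^2\le r$.

By (6), the first column weights have total at most $44$, and later ones at most $44r$. Adding $2\hat P$ at most doubles the total row weight. Therefore $W\le W_0$.

By Lemma C.2(b) and Markov's inequality, $\Delta\le\tau/2$ except with probability $O(1/C_1)$. On that event, Lemma C.2(a) gives $\hat\Delta\le\tau$ except with probability $O(1/C_1)$. Take a union bound over the modes.

**Rejection.** Let $d_r(P)>\varepsilon$. Some unfolding is then more than $\varepsilon_0$ from rank $r$, by definition if $q=2$ and by Lemma 3.1 otherwise. If $W>W_0$ for that mode, the test rejects. If not, (1) and (4) give $\Delta\ge2\tau$. By Lemma C.2(a),
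$$\Pr(\hat\Delta\le\tau)\le\frac{4(5\eta\Delta+r\eta^2)}{\Delta^2}=O(1/C_1).$$

The stopping rule adds at most $0.05$ to the error probability. A large $C_1$ completes the proof. ∎

### C.2 Proof of Theorem 5.2

*Proof of part (a).* Write $n=n_1$ and $m=\lfloor n_2/2\rfloor$. Index $2m$ of the columns by $(j,\sigma)\in[m]\times\{\pm1\}$. For a large constant $C_3$, set
$$J=\lceil C_3r\ell\rceil\le m,\qquad T=\lceil\log_2(40J)\rceil,\qquad\beta=\frac{r-1}{50JT^2},$$
$$\gamma_0=(C_3J\ell)^{-1/2},\qquad\zeta=\frac{100\,\varepsilon}{\beta\sqrt J}.$$
Then $\beta\gtrsim\ell^{-3}$ and $\zeta\lesssim\ell^{5/2}\varepsilon/\sqrt r$. The assumption on $\varepsilon$ gives $\zeta\le\gamma_0$. It suffices to prove $N^*\gtrsim I(\zeta)$.

**Two priors.** Consider polynomials of degree at most $T$, with the supremum norm on $[-1,1]$. By (A5), the functional $f\mapsto f(\beta)-f(0)$ has norm at most $\beta T^2$. By Hahn–Banach and the Riesz theorem, it is represented by a signed measure $\nu$ of total variation at most $\beta T^2$. The total mass of $\nu$ is zero.

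Normalize $\delta_0+\nu_+$ and $\delta_\beta+\nu_-$ to get probability measures $\pi_0$ and $\pi_1$. They have the same first $T$ moments, and
$$\pi_0(\theta\ne0)\le\beta T^2,\qquad\pi_1(\theta\ne\beta)\le\beta T^2.$$

**The instances.** Draw $\theta_1,\dots,\theta_J$ independently from $\pi_0$ or from $\pi_1$. Draw independent uniform sign vectors $x_k\in\{\pm1\}^n$ and $y_k\in\{\pm1\}^m$, and put
$$F=\gamma\sum_{k\le J}\theta_kx_ky_k^\top.$$
Each row is independently *heavy* with probability $\alpha$, and *light* otherwise. We observe independent Poisson counts with means
$$M_{i,(j,\sigma)}=\begin{cases}1/(2m),&i\text{ heavy},\\ \lambda(1+\sigma F_{ij})_+/(2m),&i\text{ light}.\end{cases} \tag{5}$$

Let $N_1,N_2$ be the two terms of $I(\zeta)$, so that $N_2^3=nN_1^2$. Let $c_1\le1/4$ be a small constant.

- If $N_1\ge n$, take $N=c_1N_1$, $\alpha=0$, $\lambda=N/n$ and $\gamma=\zeta$. Then $n\lambda^2\gamma^4=c_1^2n_2$.
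- If $N_1<n$, take $N=c_1N_2$, $\alpha=N/n\le1/4$, $\lambda=\alpha\zeta/\gamma_0$ and $\gamma=\gamma_0$. Then $n\lambda^4\gamma^4/\alpha=c_1^3n_2$.

In both cases $N\gtrsim I(\zeta)$ and $n\lambda\gamma=N\zeta$. Since $N\ge c_1n_2$, we may assume that $N$ exceeds any given constant.

**Indistinguishability.** Change the priors of $\theta_1,\dots,\theta_J$ from $\pi_0$ to $\pi_1$ one at a time. At step $k$, reveal the sum $b$ of the other $J-1$ terms of $F$. By Hoeffding's inequality,
$$\Pr\Big(\max_{ij}|b_{ij}|>\tfrac12\Big)\le2nm\,e^{-C_3\ell/8}\le\frac1{100J}.$$
Outside this event, Lemma C.3 bounds the total variation distance of the step by $2^{1-T}\le1/(20J)$. The two laws of the counts are therefore within $0.06$.

**Separation.** Under either prior, the following events hold together with probability at least $0.9$.

- We have $\max|F_{ij}|\le1$ and $\|M\|_1\in[N/2,3N]$.
- At least $n/2$ rows are light, and at least $N/4$ points are observed.
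- At most $r-1$ of the $\theta_k$ differ from $0$ (under $\pi_0$) or from $\beta$ (under $\pi_1$).
- The conclusion of Lemma C.4 holds for $S=\sum_kx_ky_k^\top$, restricted to the light rows.

The first two follow from Hoeffding's and Chernoff's bounds. The third follows from Markov's inequality.

Under $\pi_0$, the matrix $M$ is a rank-one matrix plus at most $r-1$ rank-one terms. So $M/\|M\|_1\in\mathcal T_r$.

Under $\pi_1$, restrict $M$ to the light rows and the columns $(j,+1)$. The result is $\lambda\gamma\beta S/(2m)$ plus a matrix of rank at most $r$. By Lemma C.4, the distance of $M$ from rank $r$ is at least
$$\frac{\lambda\gamma\beta}{2m}\cdot\frac{nm\sqrt J}{16}=\frac{N\zeta\beta\sqrt J}{32}>3N\varepsilon.$$
So $d_r(M/\|M\|_1)>\varepsilon$.

Given $M$ and their number, the observed points in random order are i.i.d. from $M/\|M\|_1$. A test using at most $N/4$ samples would distinguish the two laws with advantage at least $1/3-0.2>0.06$. This is a contradiction. ∎

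*Proof of part (b).* Let $P_0$ be a distribution on $\prod_a[n_a-r+1]$. Add $r-1$ new symbols to each mode. Define $P$ by letting $rP$ equal $P_0$ plus a unit mass at each of the $r-1$ new diagonal points. Samples from $P_0$ simulate samples from $P$. If $P_0$ is a product distribution, then $P\in\mathcal T_r$.

Suppose that $d_r(P)\le\varepsilon$, and put $\delta=r\varepsilon\le1/2$. For each $a$, the matrix $\operatorname{diag}(\mathcal U_aP_0,\mathrm{Id}_{r-1})$ is within $\delta$ of a matrix $B$ of rank at most $r$. The block $B_{22}$ is invertible, and the entries of its inverse are bounded by $2$.

The Schur complement $B_{11}-B_{12}B_{22}^{-1}B_{21}$ has rank at most one. It is within $\delta+2\delta^2\le2\delta$ of $\mathcal U_aP_0$. By Lemma 3.1, $d_1(P_0)\le4q\delta$. Taking absolute values of the approximant and normalizing gives a product distribution within $8qr\varepsilon$ of $P_0$.

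A rank test thus gives an independence test at accuracy $8qr\varepsilon$. Apply (A3). ∎

### C.3 Proof of Proposition 5.3 and Theorem 5.4

*Proof of Proposition 5.3.* We may assume that $\delta$ is small in terms of $r$. Let $B$ have rank at most $r$ and satisfy $\|P-B\|_1\le\delta$. Its negative entries have total mass at most $\delta$.

Take an Auerbach basis $(f_k)$ of its column space in $\ell_1$. Put $\alpha_i=\sum_k|f_k(i)|$, and let $\beta_j$ be the $\ell_1$ norm of column $j$. Then
$$B_{ij}=\alpha_i\beta_j\langle x_i,y_j\rangle,\qquad x_i,y_j\in[-1,1]^r,\qquad\sum_i\alpha_i\le r,\quad\sum_j\beta_j\le2.$$

Cut $[-1,1]^r$ into cubes of side $h=\delta^{1/(2r+3)}$. Discard the rows whose cube has total $\alpha$-weight below $h^{r+1}$, and do the same for columns with the weights $\beta$. This costs $O_r(h)$.

Any two remaining cubes contain a pair with $\langle x_i,y_j\rangle\ge-\delta/h^{2r+2}=-h$. Hence every remaining pair has $\langle x_i,y_j\rangle\ge-(2r+1)h$.

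Let $b$ be the vector of column sums of $B$, which lies in the row space of $B$. Also discard the columns with $b_j<\beta_j/2$, at cost at most $4\delta$. The matrix $B+2(2r+1)h\,\alpha b^\top$ has rank at most $r$ and is nonnegative on the remaining rows and columns. Set the discarded rows and columns to zero and normalize. The total change is $O_r(h)$. ∎

*Proof of Theorem 5.4.* Let $T=\lfloor c_2/\sqrt\varepsilon\rfloor\ge1$ for a small constant $c_2$, and let $x^*=\frac12+\frac1{8T^2}$. Give polynomials of degree at most $T$ the supremum norm on $[0,\frac12]$. By (A5), evaluation at $x^*$ has norm at most $\cosh1<2$. It is represented by a signed measure $\nu$ on $[0,\frac12]$ of mass one and total variation at most two.

Normalize $\nu_+$ and $\delta_{x^*}+\nu_-$ to get $\pi_0$ and $\pi_1$. They share their first $T$ moments, and $\pi_1(\{x^*\})\ge2/3$.

Put $\rho(s,t)=\frac12(s,1-s,t,1-t)$. Give every row mass $1/n$. Choose its conditional law independently and uniformly from
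$$\rho(0,0),\qquad\rho(1,0),\qquad\rho(0,1),\qquad\rho(x,x),$$
with a fresh $x$ drawn from the prior. The rank is always at most three. Under $\pi_0$, every row is a convex combination of the first three laws, so $P$ is a mixture of three products.

Given row indices in which no row occurs more than $T$ times, the observations have the same law under both priors. For $N\le0.1\,n^{1-1/(T+1)}$ samples, some row occurs more often with probability at most $n(N/n)^{T+1}\le0.01$.

It remains to show that $P$ is far from all mixtures under $\pi_1$. With probability at least $0.99$, each of the three corner laws and $\rho(x^*,x^*)$ occupies at least $n/8$ rows. Suppose that $P$ is within $\varepsilon$ of a mixture whose column factors are the rows of a $3\times4$ matrix $V$. Each of these four laws is then within $16\varepsilon$ of the convex hull of the rows of $V$.

Let $G$ have the corner laws as its rows. Then $G=HV+O(\varepsilon)$ for a stochastic $3\times3$ matrix $H$. Multiplying by a right inverse of $G$ shows that $H^{-1}$ exists and is bounded. Hence $V=H^{-1}G+O(\varepsilon)$.

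The rows of $H^{-1}G$ have the form $\rho(z_1),\rho(z_2),\rho(z_3)$ with $z_k\in\mathbb R^2$. Since $V\ge0$, each $z_k$ is within $O(\varepsilon)$ of the unit square. Their convex hull contains $(0,0)$, $(1,0)$ and $(0,1)$. Minimizing a linear functional that exposes each corner shows that each corner is within $O(\varepsilon)$ of some $z_k$. So $s+t\le1+O(\varepsilon)$ on the hull, which forces $2x^*\le1+O(\varepsilon)$. This is false for small $c_2$. ∎

### C.4 Auxiliary Lemmas

**Lemma C.1.** *Let $u$ be admissible at level $s$, with $m\le N$ and $sm\le N^2$. Except with probability $me^{-C_0\ell/8}$, the weights (2) satisfy*
$$c_j+1/m\le v_j\le3c_j+41/m\quad\text{for all }j. \tag{6}$$
*Whenever (6) holds, $\|\mu\|\le1$.*

*Proof.* We have $\mathbb E\hat c_j=c_j$. A product of independent Poisson variables with means $a\le b$ has variance at most $ab(1+2b)$. Therefore
$$\operatorname{Var}\hat c_j\le\sum_i\frac{p_iP_{ij}}{u_i}\cdot\frac{1+2Np_i}{N^2u_i}\le c_j\Big(\frac{3s}{N^2}+\frac2N\Big)\le\frac{5c_j}m.$$
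With probability at least $3/4$,
$$|\hat c_j-c_j|\le2\sqrt{5c_j/m}\le c_j/2+10/m.$$
Hoeffding's inequality for the median and a union bound give (6). Finally, for any vector $f$, Cauchy–Schwarz gives
$$\|\mu f\|_2^2\le\sum_i\frac{p_i}{u_i}\sum_j\frac{P_{ij}f_j^2}{v_j}=\sum_j\frac{c_j}{v_j}f_j^2\le\|f\|_2^2.\qquad∎$$

**Lemma C.2.** *Let $u$ be admissible at level $s$, and let $v$ satisfy (6). Suppose that $m\le s$ and $\eta=\sqrt{sm}/N\le1$.*

*(a) Given $\hat\Pi$, the statistic $\hat\Delta$ has mean $\Delta$ and variance at most $5\eta\Delta+r\eta^2$.*

*(b) If $\operatorname{rank}P\le r$, then $\mathbb E\Delta\lesssim\ell^3r\eta$.*

*Proof.* The entries of $E_k=\hat\mu_k-\mu$ are independent and centered, with variances $\omega_{ij}=P_{ij}/(Nu_iv_j)$. Put $t_i=\sum_j\omega_{ij}$ and $\Omega_i=\operatorname{diag}(\omega_{i1},\dots,\omega_{im})$. Admissibility and (6) give
$$t_i\le\frac{mp_i}{Nu_i}\le2\eta,\qquad\sum_it_i\omega_{ij}\le\frac{sm}{N^2}\frac{c_j}{v_j}\le\eta^2,\qquad\sum_{ij}\omega_{ij}^2\le\eta^2\|\mu\|_F^2. \tag{7}$$
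Write $Q=\mathrm{Id}-\hat\Pi$ and $R=\mu Q$.

(a) We have
$$\hat\Delta-\Delta=\langle R,E_3\rangle+\langle R,E_4\rangle+\operatorname{tr}(E_3QE_4^\top).$$
The three terms are centered and uncorrelated. Each of the first two has variance at most $2\eta\Delta$. The third has variance $\sum_i\|Q\Omega_iQ\|_F^2\le\eta^2\|\mu\|_F^2$. Since $\|\mu\|\le1$, we have $\|\mu\|_F^2\le r+\Delta$, and the claim follows.

(b) If $m\le r$, then $\Delta=0$. Otherwise let $\Pi$ be an orthogonal projection of rank $r$ with $\mu\Pi=\mu$. Let $\Pi_L$ project onto the column space of $\mu$. Since $\langle\hat\Pi-\Pi,\hat G\rangle\ge0$,
$$\Delta\le\langle\hat\Pi-\Pi,\hat G-\mu^\top\mu\rangle=-\langle R,\Pi_L(E_1+E_2)\rangle+\langle\hat\Pi-\Pi,E_1^\top E_2\rangle.$$
Now $\|R\|_F^2=\Delta$, and $\hat\Pi-\Pi$ has nuclear norm at most $2r$. Hence
$$\Delta\le\|\Pi_L(E_1+E_2)\|_F^2+4r\|E_1^\top E_2\|.$$
The first term has mean $2\sum_i(\Pi_L)_{ii}t_i\le4r\eta$.

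For the second, apply (A1) to $E_1^\top E_2=\sum_ie_{1i}e_{2i}^\top$, where $e_{ki}$ is row $i$ of $E_k$. By (7), $V=\|\sum_it_i\Omega_i\|\le\eta^2$. By independence of the two batches,
$$\big(\mathbb E\max_i\|e_{1i}e_{2i}^\top\|^2\big)^{1/2}\le\mathbb E\max_i\|e_{1i}\|_2^2.$$

Let $X_i$ be the count vector of row $i$, and put $\lambda=Np_i$. Then
$$\|e_{1i}\|_2^2\le\frac m{N^2u_i}\|X_i-\mathbb EX_i\|_2^2\le3\eta\,\frac{\|X_i-\mathbb EX_i\|_2^2}{\lambda+1}.$$
Fix $y\ge1$. Except with probability $2e^{-y}$, the row total $t$ satisfies $|t-\lambda|\lesssim\sqrt{\lambda y}+y$. Given $t$, bounded differences show that $X_i$ is within $\sqrt t(1+\sqrt y)$ of its conditional mean, except with probability $e^{-y}$.

So $\|e_{1i}\|_2^2\lesssim\eta y^2$ except with probability $3e^{-y}$. There are at most $D$ rows, which gives $\mathbb E\max_i\|e_{1i}\|_2^2\lesssim\eta\ell^2$. By (A1), $\mathbb E\|E_1^\top E_2\|\lesssim\ell^3\eta$. ∎

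**Lemma C.3.** *In model (5), let $F=b+\gamma\theta xy^\top$. Here $b$ is fixed with $|b_{ij}|\le1/2$, the vectors $x,y$ are uniform signs, and $6\gamma^2\le1$. If $\alpha=0$, put $A=n\lambda^2$. If $\alpha>0$, assume $\lambda\le1$ and put $A=n\lambda^4/\alpha$. Suppose that $A\gamma^4\le m/(144e^5)$. Then two priors for $\theta$ on $[-1,1]$ with the same first $T$ moments give laws of the counts within total variation distance $2^{1-T}$.*

*Proof.* Write a heavy row as the sum of two independent Poisson rows, with means $(1+\sigma b_{ij})/(4m)$ and $(1-\sigma b_{ij})/(4m)$. Flag the row if the second summand is nonempty. Revealing the flags can only increase the distance. Flagged rows carry no information about $(\theta,x,y)$.

The probabilities that a row is unflagged, has $t$ points, and is respectively light or heavy are
$$a_t=(1-\alpha)e^{-\lambda}\lambda^t/t!,\qquad h_t=\alpha e^{-1}2^{-t}/t!.$$
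At $\theta=0$, its points have law $(1+\sigma b_{ij})/(2m)$ in both cases. Put $\phi=\sigma/(1+\sigma b_{ij})$. Given $j$, this variable has mean zero and variance $1/(1-b_{ij}^2)\le4/3$.

The likelihood ratio relative to $\theta=0$ is $L(\theta)=\mathbb E_y\prod_iL_i$. Here $L_i=1$ for a flagged row, and otherwise
$$L_i=1+\frac{a_t}{a_t+h_t}\Big(\mathbb E_{x_i}\prod_{k\le t}(1+\gamma\theta x_iy_{j_k}\phi_k)-1\Big).$$
For each outcome, $L$ is a polynomial in $\theta$, so we may take $\theta$ complex with $|\theta|=2$. With $y'$ an independent copy of $y$,
$$\mathbb E_0|L(\theta)|^2=\mathbb E_{y,y'}\prod_i\Big(1+\sum_t\frac{a_t^2}{a_t+h_t}\sum_{k\ge1}\binom t{2k}Z_i^{2k}\Big),\qquad Z_i=\frac{\gamma^2|\theta|^2}m\sum_j\frac{y_jy'_j}{1-b_{ij}^2}.$$

This is a series with nonnegative coefficients in the signs $y_jy_j'$, and every monomial has mean $0$ or $1$. We may therefore bound it by replacing each $Z_i$ with $Z=6\gamma^2\langle y,y'\rangle/m\in[-1,1]$.

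If $\alpha=0$, each factor then equals $\cosh(\lambda Z)\le e^{\lambda^2Z^2/2}$. If $\alpha>0$, each factor is at most
$$1+Z^2\sum_{t\ge2}\frac{e\,(4\lambda^2)^t}{\alpha\,t!}\le1+\frac{e^5\lambda^4Z^2}\alpha.$$
In both cases,
$$\mathbb E_0|L(\theta)|^2\le\mathbb E\,e^{e^5AZ^2}\le\mathbb E\,e^{\langle y,y'\rangle^2/(4m)}\le\sqrt2.$$

By Cauchy's formula, the coefficient of $\theta^k$ in $L$ has expected absolute value at most $2^{1-k}$. The terms with $k\le T$ cancel between the two priors. The total variation distance is thus at most $\sum_{k>T}2^{1-k}=2^{1-T}$. ∎

**Lemma C.4.** *Let $X\in\{\pm1\}^{n'\times J}$ and $Y\in\{\pm1\}^{m\times J}$ be independent and uniform, where $C_3r\ell\le J\le m\le n'$ and $n'm\le D$. With probability at least $0.99$, the matrix $S=XY^\top$ is at $\ell_1$ distance at least $n'm\sqrt J/8$ from every matrix of rank at most $2r$.*

*Proof.* The entries of $S$ are pairwise independent, with $\mathbb ES_{ij}^2=J$ and $\mathbb E|S_{ij}|\ge\sqrt{J/3}$. By Chebyshev's inequality, $\|S\|_1\ge n'm\sqrt J/2$ with probability at least $0.999$.

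Condition on $Y$ with $\|Y\|\le C\sqrt m$, as in (A6). For a fixed $\Sigma\in\{-1,0,1\}^{n'\times m}$, we have $\langle\Sigma,S\rangle=\langle\Sigma Y,X\rangle$ and $\|\Sigma Y\|_F^2\lesssim n'm^2$. Hoeffding's inequality gives
$$\Pr\big(\langle\Sigma,S\rangle>n'm\sqrt J/4\big)\le e^{-cn'J}.$$

The entries of a matrix of rank at most $2r$ are quadratics in $2r(n'+m)\le n'm$ variables. By (A2), such matrices have at most $e^{Crn'\ell}$ sign patterns. For large $C_3$, a union bound shows that $\langle\Sigma,S\rangle\le n'm\sqrt J/4$ for all these patterns, with probability at least $0.999$. Every $B$ of rank at most $2r$ then satisfies
$$\|S-B\|_1\ge\tfrac12\big(\|S\|_1-\langle\operatorname{sign}B,S\rangle\big)\ge n'm\sqrt J/8.\qquad∎$$
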